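\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}[1]{\textbf{F#1}}
\newcommand{\Nt}{\widetilde{N}}

\begin{document}

\title{A Short Proof of the Classification of Equilibria in a
Load Balancing Congestion Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When traffic can only be routed in whole units, a routing game may have
several equilibria, and a symmetric network may carry asymmetric ones.
Altman and Touati exhibited both effects in a symmetric three-link network
with increasing linear costs, in which each of two sources routes $N$
indivisible connections. Their classification of the pure equilibria uses a
separate argument for each of three parameter regimes and treats boundary
profiles apart. We prove it by one short argument. Once the players are
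ordered by the amount they forward, only two deviations matter, and they
give a double inequality that characterizes the pure equilibria in every
regime, boundary included. The argument also corrects the indexing in one
clause of the original statement.
\end{abstract}

\section{Introduction}

How many equilibria a routing game has depends on who takes the decisions
and on how finely traffic can be divided. Following Altman and
Touati~\cite{AT}, we distinguish four frameworks. In \F1 the players are
infinitesimal~\cite{Wardrop}. In \F2 they are finitely many and divide their
traffic freely~\cite{ORS}. In \F3 each player sends one connection along one
route~\cite{Ros}. In the semi-splittable framework \F4 each player owns
several connections and chooses one route for each; integer routing of this
kind goes back to Rosenthal~\cite{RosInt}.

We consider a symmetric load balancing network with three links and
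increasing linear costs. Its equilibrium is unique in \F1 and
\F2~\cite{AKH}, but need not be in \F3 and \F4~\cite{AT}. The main result
of~\cite{AT} is the description of the pure equilibria in \F4, which depends
on the sign of $a-2b$, where $a$ and $b$ are the cost coefficients. The
hardest case, $a>2b$, is Theorem~12 there. Its proof confines the interior
equilibria to four candidates, determines through four lemmas which
candidates can coexist, and relies on a further theorem for the boundary.
The cases $a<2b$ and $a=2b$ (Theorems~10 and~11) have their own proofs. We
know of no other proof of this classification.

Our proof rests on one observation. A profile is an equilibrium as soon as
the player who forwards more does not want to forward one connection fewer,
and the player who forwards less does not want to forward one more. Both
moves are available at every asymmetric profile, even on the boundary. Solving
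these two linear inequalities lists all the equilibria, and the sign of
$a-2b$ is needed only to read the list.

That unit deviations suffice under convex costs is standard. It is used
in~\cite{AT}, and appears for singleton games in~\cite[Lemma~2.2]{HT}, where
it is credited to Groenevelt. For profiles whose coordinates differ by one,
our two inequalities occur as necessary conditions in the proof
of~\cite[Lemma~20]{AT}. What we add is that they are necessary and
sufficient at every profile, which makes the other steps unnecessary. For
$a>2b$ the game is also close to an integer Cournot duopoly.
Todd~\cite{Todd} studies the computation and multiplicity of integer Cournot
equilibria with linear demand and quadratic costs, and Iimura and
Watanabe~\cite{IW} give sufficient conditions for a pure equilibrium in
symmetric concave games on integer intervals. Our proofs use no outside
result.

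Section~\ref{sec:model} sets up the model. For completeness,
Section~\ref{sec:F3} gives a brief proof of the classification in \F3.
Section~\ref{sec:F4} contains the main theorem, its proof, and its reading
in each of the three regimes.

\section{Model and Notations}
\label{sec:model}

The network is a triangle with sources $A$, $B$ and destination $C$. Each
source has $N\ge1$ connections. A connection either takes the direct link to
$C$ or is \emph{forwarded} through the other source. Let
$x,y\in\{0,\dots,N\}$ be the numbers of connections forwarded from $A$ and
from $B$, that is, on the routes $ABC$ and $BAC$.

Throughout, $a,b>0$. The cost of a link is its load multiplied by $a/N$ for
$[AB]$, and by $b/N$ for $[AC]$ and $[BC]$:
\begin{gather*}
C_{[AB]}=\frac{a}{N}(x+y),\\
C_{[AC]}=\frac{b}{N}(N-x+y),\qquad
C_{[BC]}=\frac{b}{N}(N+x-y).
\end{gather*}
A connection pays the sum of the costs of its links. In \F3 every connection
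is a player. In \F4 the players are $A$ and $B$, and each minimizes the
average cost of its own connections. By an equilibrium we always mean a pure
Nash equilibrium, recorded as the pair $(x,y)$.

\section{Atomic Non-Splittable Case (\F3 Framework)}
\label{sec:F3}

\begin{theorem}[{\cite[Theorem~1]{AT}}]
In \F3, a profile $(x,y)$ is an equilibrium if and only if
$x=y\le b/(2a)$.
\end{theorem}

\begin{proof}
If $x>y$, a connection on $ABC$ pays at least $C_{[BC]}>b$ and would pay
$b(N-x+y+1)/N\le b$ on $AC$. By symmetry, an equilibrium thus has $x=y$. At
such a profile a direct connection pays $b$ and would pay more after
switching. A forwarded connection, if there is one, pays $b+2ax/N$ and would
pay $b+b/N$. The condition is therefore $2ax\le b$.
\end{proof}

\section{Atomic Semi-Splittable Case (\F4 Framework)}
\label{sec:F4}

Player $A$ has cost $U(x,y)$ and player $B$ has cost $U(y,x)$, where
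\begin{align}
N^2U(x,y)&=N(N-x)C_{[AC]}+Nx\,(C_{[AB]}+C_{[BC]})\notag\\
&=(a+2b)x^2+(a-2b)xy\notag\\
&\qquad+bN(N-x+y).\label{eq:U}
\end{align}
As in~\cite{AT}, let
\[
\alpha=\frac{a+2b}{3a+2b},\qquad
\beta=\frac{2a}{3a+2b},\qquad
\gamma=\frac{b}{3a+2b},
\]
and write $N\gamma=\Nt+z$ with $\Nt$ an integer and $0\le z<1$. Note that
\[
\tfrac13<\alpha<1,\qquad \beta=1-\alpha,\qquad 0<N\gamma<N.
\]
In particular, $\Nt$ and $\Nt+1$ are admissible actions.

\subsection{The equilibria}

\begin{theorem}\label{th:main}
For all $a,b>0$ and $N\ge1$, the equilibria in \F4 are exactly
\begin{itemize}
\item $(\Nt,\Nt)$, if $z\le\alpha$;
\item $(\Nt+1,\Nt)$ and $(\Nt,\Nt+1)$, if $\alpha\le z\le\beta$;
\item $(\Nt+1,\Nt+1)$, if $z\ge\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $T(x,y)=y+\alpha(2x-2y-1)$. By~\eqref{eq:U},
\[
U(x,y)-U(x-1,y)=\frac{3a+2b}{N^2}\,\bigl(T(x,y)-N\gamma\bigr).
\]
This increment increases with $x$, so an action is a best response exactly
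when no admissible unit step improves it. Hence $(x,y)$ is an equilibrium if
and only if
\begin{align}
T(x,y)&\le N\gamma\le T(x+1,y),\label{eq:A}\\
T(y,x)&\le N\gamma\le T(y+1,x),\label{eq:B}
\end{align}
where a player's left inequality is omitted if its action is $0$, and its
right inequality if its action is $N$.

By symmetry, assume $d=x-y\ge0$. Each bound in~\eqref{eq:A} exceeds the
corresponding bound in~\eqref{eq:B} by $(4\alpha-1)d\ge0$. So the left
inequality of~\eqref{eq:A} and the right inequality of~\eqref{eq:B} imply the
other two. These two are omitted only at $(0,0)$ and at $(N,N)$
respectively, where they read $-\alpha\le N\gamma$ and
$N\gamma\le N+\alpha$ and hold anyway. Thus $(x,y)$ is an equilibrium if and
only if
\begin{equation}\label{eq:key}
y+\alpha(2d-1)\;\le\;N\gamma\;\le\;x-\alpha(2d-1).
\end{equation}

For $d=0$, this says $|N\gamma-y|\le\alpha$. As $\alpha<1$, it means that
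$y=\Nt$ and $z\le\alpha$, or $y=\Nt+1$ and $z\ge\beta$.

For $d=1$, it says $\alpha\le N\gamma-y\le\beta$, that is, $y=\Nt$ and
$\alpha\le z\le\beta$.

For $d\ge2$, it is impossible: the left side minus the right side equals
$2\alpha(2d-1)-d\ge3\alpha d-d>0$.
\end{proof}

Since $\beta-\alpha$ has the sign of $a-2b$, the three regimes
of~\cite{AT} are the three possible orderings of $\alpha$ and $\beta$. Each
of the following corollaries is Theorem~\ref{th:main} written out for one
ordering.

\subsection{Case $a<2b$}

Here $\beta<\alpha$, and we obtain Theorem~10 of~\cite{AT} together with the
number of equilibria.

\begin{corollary}
If $a<2b$, every equilibrium is symmetric. There are two equilibria if
$\beta\le z\le\alpha$, and one otherwise.
\end{corollary}

\subsection{Case $a=2b$}

Here $\alpha=\beta=1/2$ and $\gamma=1/8$, so $\Nt=\lfloor N/8\rfloor$ and
$z=r/8$, where $r=N\bmod 8$. We obtain Theorem~11 of~\cite{AT}.

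\begin{corollary}
Let $a=2b$. If $r=4$, the equilibria are the four points of
$\{\Nt,\Nt+1\}^2$. Otherwise the only equilibrium is $(\Nt,\Nt)$ for $r<4$,
and $(\Nt+1,\Nt+1)$ for $r>4$.
\end{corollary}

\subsection{Case $a>2b$}

Here $\alpha<\beta$, and we obtain Theorem~12 of~\cite{AT}, whose names for
the modes we keep.

\begin{corollary}\label{cor:big}
If $a>2b$, there are one, two or three equilibria, namely:
\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}cll@{}}
\hline
Mode & Condition & Equilibria\\
\hline
1 & $z<\alpha$ & $(\Nt,\Nt)$\\
3-A & $z=\alpha$ &
  $(\Nt,\Nt)$, $(\Nt{+}1,\Nt)$, $(\Nt,\Nt{+}1)$\\
2 & $\alpha<z<\beta$ & $(\Nt{+}1,\Nt)$, $(\Nt,\Nt{+}1)$\\
3-B & $z=\beta$ &
  $(\Nt{+}1,\Nt{+}1)$, $(\Nt{+}1,\Nt)$, $(\Nt,\Nt{+}1)$\\
1 & $z>\beta$ & $(\Nt{+}1,\Nt{+}1)$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

In~\cite{AT}, mode~1 is stated as ``$(\Nt,\Nt)$ if $\beta<z<\alpha+1$''. This
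range must be read modulo~$1$, as Figure~2 of that paper suggests, and the
equilibrium is then $(k,k)$ with $k$ the integer \emph{nearest} to $N\gamma$.
With $\Nt=\lfloor N\gamma\rfloor$ taken literally, the clause omits
$z<\alpha$ and is off by one for $z>\beta$, as the next example shows. The
other three modes are exactly as stated there.

\begin{example}
Take $a=10$ and $b=2$, so that $\alpha=7/17$, $\beta=10/17$ and
$\gamma=1/17$. The values $N=24,26,27,28$ all have $\Nt=1$, and give the
modes 3-A, 2, 3-B and 1 respectively. For $N=28$ the equilibrium is $(2,2)$.
The profile $(1,1)$ is not one, since $N^2U(2,1)=1580<1588=N^2U(1,1)$. This
agrees with the matrices of~\cite[Example~13]{AT}, whose entries correspond
to $b=2$ although the text there has $b=3$.
\end{example}

\subsection{Limit case}

By Theorem~\ref{th:main}, every equilibrium satisfies $|x/N-\gamma|\le1/N$
and $|y/N-\gamma|\le1/N$. For fixed $a,b>0$, the forwarded fractions
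therefore converge, along any choice of equilibria, to $(\gamma,\gamma)$ as
$N\to\infty$. This is the equilibrium of the splittable game found
in~\cite[Theorem~14]{AT}.

\section{Conclusions}

In the symmetric three-link network with increasing linear costs, the pure
equilibria of the semi-splittable game are, up to exchanging the players,
the solutions of the double inequality~\eqref{eq:key}. Their number, their
location and their symmetry are all read from it, with no separate study of
the boundary or of the three regimes. The argument uses both the symmetry of
the network and the linearity of the costs, and we make no claim outside
that setting.

\end{document}
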